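# Monotone median regression on arbitrary designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cryer, Robertson, Wright and Casady (1972) proved that the error probabilities of the monotone median estimator decrease exponentially when every interval receives a positive fraction of the observations. They raised the question of whether a weaker hypothesis would do. For independent observations and an arbitrary fixed design, we bound the probability that the estimator ever exceeds a given level after a given time. At observation points with enough nearby data, the bound is sharp up to numerical constants.

Let $d_n(I)$ count the first $n$ observation points lying in the smallest interval that contains $I$ and the $n$th point. For dense designs, under the distributional assumptions of the 1972 paper, the estimator is strongly consistent if $\sum_n\theta^{d_n(I)}<\infty$ for all $0<\theta<1$ and all nondegenerate closed $I\subset(0,1)$. This condition is also necessary whenever the regression function is strictly increasing and the errors have uniformly small mass near zero. For distinct observation points, error densities bounded above and below near zero, and a mild counting condition, a series test gives the exact almost sure order of the worst-case overestimation at a point.

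*Key words and phrases.* Monotone regression, median, strong consistency, design, iterated logarithm.

## 1. Introduction and summary

Let $t_1,t_2,\dots$ be fixed points of $[0,1]$, with repetitions allowed. This sequence of observation points is the *design*. Let $Y_1,Y_2,\dots$ be independent, and suppose that $m(t_i)$ is a median of $Y_i$ for a nondecreasing function $m$. Put $Z_i=Y_i-m(t_i)$.

Write $N_n(J)$ for the number of $i\le n$ with $t_i\in J$. Write $M_n[r,s]$ for the median of the $Y_i$ with $i\le n$ and $t_i\in[r,s]$, averaging the middle pair when there is one. Cryer, Robertson, Wright and Casady (1972), following Brunk's (1970) estimator of a monotone mean, introduced

$$\hat m_n(t)=\max_{r\le t}\ \min_{s\ge t}M_n[r,s],\qquad t\in\{t_1,\dots,t_n\}. \tag{1.1}$$

We allow any nondecreasing extension of $\hat m_n$ to $[0,1]$. Their assumptions on the distributions amount to the following.

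**(A)** The function $m$ is continuous, and $\sup_iP[Z_i>\varepsilon]<\frac12$ and $\sup_iP[Z_i<-\varepsilon]<\frac12$ for every $\varepsilon>0$.

Their main result, Theorem 2.3, states that $P[|\hat m_n(t)-m(t)|>\varepsilon]\le c\rho^n$, with $\rho<1$, at each observation point in $(0,1)$, provided that

$$\liminf_n N_n(I)/n>0\quad\text{for every nondegenerate closed } I\subset(0,1). \tag{1.2}$$

Strong consistency follows. They asked whether (1.2) could be weakened. They also showed that a dense design gives weak consistency, and noted that an example of Hanson, Pledger and Wright (1973) can be adapted to show that it need not give strong consistency.

Robertson and Wright (1973, 1975) extended the consistency theory to partial orders and other location estimators. Makowski (1973) and Casady and Cryer (1976) obtained almost sure rates for means and percentiles, respectively. Wright (1979) and Smythe (1980) studied the associated strong laws for maxima of partial sums divided by $n$. The limit distribution of (1.1) is given by Wang and Huang (2002). More recently, Mösching and Dümbgen (2020) proved pointwise and uniform rates in probability when short intervals receive a number of observations at least proportional to $n$ times their length. Chatterjee and Sen (2021) gave confidence bands valid at a fixed sample size. The design conditions in this literature are sufficient ones. We know of no earlier characterization of the designs that give strong consistency.

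The characterization involves the order in which the points arrive. Define the *depth* of the $n$th observation relative to an interval $I=[u,v]$ by

$$d_n(I)=N_n\big[\min(t_n,u),\ \max(t_n,v)\big].$$

This is the size of the smallest window that covers $I$ and uses the new observation. Many observations of small depth give the estimator many separate chances to go wrong.

Theorem 2.5 makes this quantitative. It gives upper and lower bounds of the same form for the probability of an error at any time after $\nu$, and it applies to arbitrary designs. Theorem 2.6 deduces that, for dense designs satisfying (A), strong consistency follows from

$$\sum_n\theta^{d_n(I)}<\infty\quad\text{for every }\theta\in(0,1)\text{ and every nondegenerate closed } I\subset(0,1). \tag{1.3}$$

Condition (1.3) is necessary in *each* model that also satisfies the following.

**(B)** The function $m$ is strictly increasing, and $\sup_iP[|Z_i|\le\varepsilon]\to0$ as $\varepsilon\downarrow0$.

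For such models, (1.2) is also shown to be necessary for the exponential bound. The error assumptions in (A) and (B) hold, for example, for identically distributed errors with a positive density near zero.

Section 3 gives the series test for almost sure rates, under the further assumptions stated there. Section 4 compares some designs. Condition (1.3) allows the counts in some intervals to grow arbitrarily slowly, and it can be destroyed by reordering the points. Adding observations to a regular design can worsen the exact almost sure rate from $(n^{-1}\log\log n)^{1/3}$ to $(n^{-1}\log n)^{1/3}$.

The reduction from medians to sums of signs is taken from Cryer et al. (1972). The bounds for a single sample size in Theorem 2.5 use standard arguments. The main work is in the bounds that hold over all later sample sizes.

## 2. Consistency

Fix $t$. For $r\le t\le s$, (1.1) gives

$$\hat m_n(t)\ge\min_{s'\ge t}M_n[r,s']\ \text{ if }N_n[r,t]\ge1,\qquad \hat m_n(t)\le\max_{r'\le t}M_n[r',s]\ \text{ if }N_n[t,s]\ge1. \tag{2.1}$$

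If $t$ is not among $t_1,\dots,t_n$, this follows by comparison with the nearest observation point on the appropriate side. We use nothing else about the estimator except its monotonicity. Since (2.1) is preserved by the reflection $(t_i,Y_i)\mapsto(1-t_i,-Y_i)$, results on overestimation also apply to underestimation.

For a level $y$, let $\xi_i=1$ if $Y_i>y$ and $\xi_i=-1$ otherwise, and let $\mu_i=E\xi_i$. Write $S_n[r,s]$ for the sum of the $\xi_i$ with $i\le n$ and $t_i\in[r,s]$, and put

$$T_n(y)=\max_{r\le t}\ \min_{s'\ge t}S_n[r,s'].$$

A positive sum of signs forces the median above $y$, and a negative sum forces it to be at most $y$. Hence

$$T_n(y)>0\ \Longrightarrow\ \hat m_n(t)>y, \tag{2.2}$$

$$\hat m_n(t)>y\ \text{ and }\ N_n[t,s]\ge1\ \Longrightarrow\ S_n[r,s]\ge0\text{ for some }r\le t. \tag{2.3}$$

Changing $p$ of the observations changes each $T_n(y)$ by at most $2p$. This will allow us to use Kolmogorov's zero-one law.

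We use Hoeffding's (1963) inequality

$$Ee^{\lambda(\xi_i-\mu_i)}\le e^{\lambda^2/2},\qquad \lambda\in\mathbb R. \tag{2.4}$$

It implies that the partial sums of at most $k$ centered signs, taken in a fixed order, reach $-x$ with probability at most $e^{-x^2/2k}$. The first lemma is a two-parameter version, proved by iterating Doob's inequality as in Cairoli (1970).

**Lemma 2.1.** *Let $H$ be a set of at most $k$ indices, and let $G(n,r)$ be the sum of $\xi_i-\mu_i$ over $i\in H$ with $i\le n$ and $t_i\ge r$. Then, for $x>0$,*

$$P[\max_{n,r}G(n,r)\ge x]\le4e^{-x^2/2k}.$$

*Proof.* For $\lambda>0$, $\max_re^{\lambda G(n,r)}$ is a submartingale in $n$. The probability is therefore at most $e^{-\lambda x}E\max_re^{\lambda G(\infty,r)}$. As $r$ decreases, $e^{\lambda G(\infty,r)/2}$ is a submartingale. Doob's $L^2$ inequality and (2.4) bound the last expectation by $4e^{\lambda^2k/2}$. Take $\lambda=x/k$. ∎

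**Lemma 2.2.** *Let $P$ and $P'$ be product laws of finitely many signs. Suppose they agree except in $k$ coordinates, where the mean is $\mu\in(-1,1)$ under $P$ and $\mu'$ under $P'$. Then every event $A$ satisfies*

$$P(A)\ge P'(A)^2\exp\{-k(\mu'-\mu)^2/(1-\mu^2)\}.$$

*Proof.* By the Cauchy–Schwarz inequality, $P'(A)^2\le P(A)\,E(dP'/dP)^2$. The expectation equals $\{1+(\mu'-\mu)^2/(1-\mu^2)\}^k$. ∎

Now let $0\le a\le t<s\le1$. The upper and lower bounds use, respectively, the following conditions at the level $y$.

**(U)** $0<\eta\le1$, and $\mu_i\le-\eta$ whenever $t_i\le s$.

**(L)** $0<\gamma\le\eta\le\frac1{12}$; $\mu_i\ge-\eta$ whenever $t_i\ge a$; and $\mu_i\ge\gamma$ whenever $t_i>s$.

A *trial* consists of:

- parameters $y,a,s,\eta,\gamma$ satisfying (L), a time $n$, and a point $r\in[a,t]$;
- a *block* $B$ of $k\ge1/(\eta\gamma)$ indices $i\le n$ with $t_i\in[r,t]$, such that at most $3k$ other indices $i\le n$ have $t_i\in[r,s]$.

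The trial *succeeds* if $T_n(y)\ge\eta k$. Its *weight* is $e^{-150\eta^2k}$. Different trials may have different parameters.

**Lemma 2.3.** *If a finite or countable family of trials has pairwise disjoint blocks and total weight $w$, then at least one trial succeeds with probability at least $\frac18\min(1,w)$.*

*Proof.* First consider one trial, and let $A=[\sum_{i\in B}\xi_i\ge9\eta k]$. This event is increasing in the signs, so in bounding its probability below we may assume that their means equal $-\eta$. If the means are changed to $11\eta$, Chebyshev's inequality gives $A$ probability at least $\frac34$, because $\eta^2k\ge1$. Lemma 2.2 yields

$$P(A)\ge\tfrac9{16}\exp\{-144\eta^2k/(1-\eta^2)\}\ge\tfrac12e^{-150\eta^2k}.$$

Order the indices $i\le n$ outside $B$ by increasing location. Let $G$ be the event that both of the following hold:

1. all partial sums of the signs located in $[r,s]$ are at least $-7\eta k$;
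2. all partial sums of the signs located in $(s,1]$ are at least $-\eta k$.

The sums in (1) have expectations at least $-3\eta k$, so (1) fails with probability at most $e^{-16\eta^2k/6}\le e^{-8/3}$. For the signs in (2), (2.4) gives $Ee^{-2\gamma\xi_i}\le1$. The maximal inequality for nonnegative supermartingales shows that (2) fails with probability at most $e^{-2\gamma\eta k}\le e^{-2}$. Thus $P(G)\ge\frac34$. On $A\cap G$ we have $S_n[r,s']\ge\eta k$ for all $s'\ge t$, and the trial succeeds.

Now enumerate the trials, with events $A_l$ and $G_l$. Keep the shortest initial segment for which $\sum P(A_l)\ge\frac14$, or all the trials if there is no such segment. The events

$$A_l\cap G_l\cap\bigcap_{l'<l}A_{l'}^c$$

are disjoint. The event $A_l$ depends only on observations in the $l$th block. The remaining intersection depends only on observations outside that block, and it has probability at least $\frac34-\frac14$. The probability of a success is therefore at least $\frac12\min(\frac14,\frac12w)\ge\frac18\min(1,w)$. ∎

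For a starting time $\nu\ge1$, put

$$K=N_\nu[t,s],\qquad R_\nu(k)=\#\{n>\nu:\ a\le t_n<t,\ d_n([t,s])\le k\}.$$

The quantity that governs the error probabilities is

$$Q_\nu(\beta;a,t,s)=\min\Big\{1,\ \sup_{k\ge\max(K,1)}\Big(1+\frac{R_\nu(k)}k\Big)e^{-\beta k}\Big\}, \tag{2.5}$$

where $k$ ranges over integers. It depends only on $\beta$, the interval endpoints and the design. It is nonincreasing in each of $\nu$, $\beta$ and $s$.

**Lemma 2.4.** *Under* (L), *for every integer $k\ge1/(\eta\gamma)$,*

$$P[\sup_{n\ge\nu}T_n(y)\ge\eta k]\ge\tfrac18\min\{1,\ \lfloor R_\nu(k)/k\rfloor e^{-150\eta^2k}\}.$$

*Proof.* List the indices counted by $R_\nu(k)$ as $n_1<n_2<\cdots$, and put $n_0=\nu$. For $1\le l\le R_\nu(k)/k$, let $\sigma=n_{(l-1)k}$ and $\sigma'=n_{lk}$. Let $r$ be the smallest location among the $k$ listed indices in $(\sigma,\sigma']$.

A listed index located at $r$ arrives after $\sigma$ and has depth at most $k$. Hence $N_\sigma[r,s]\le k$. The index $\sigma'$ also has depth at most $k$, so $N_{\sigma'}[t,s]\le k$.

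At least $k$ indices in $(\sigma,\sigma']$, listed or not, are located in $[r,t)$. Let $B$ consist of the first $k$ of these, and let $n=\max B$. Every other index $i\le n$ located in $[r,s]$ either satisfies $i\le\sigma$ or is located in $[t,s]$. There are at most $2k$ such indices, so we have a trial. The blocks for different $l$ are disjoint, and Lemma 2.3 applies. ∎

**Theorem 2.5.** *Let the design be arbitrary, and let $K=N_\nu[t,s]$.*

(i) *Under* (U),

$$P[\hat m_\nu(t)>y]\le e^{-\eta^2K/2},$$

$$P[\hat m_n(t)>y\text{ for some }n\ge\nu]\le3\,Q_\nu(\eta^2/48;0,t,s). \tag{2.6}$$

(ii) *Under* (L), *if $t\in\{t_1,\dots,t_\nu\}$, then*

$$P[\hat m_\nu(t)>y]\ge\gamma^2e^{-5\eta^2K}.$$

*If also $K\ge(\eta\gamma)^{-1}\log(1/\gamma)$, then*

$$P[\hat m_n(t)>y\text{ for some }n\ge\nu]\ge\tfrac1{24}\,Q_\nu(150\eta^2;a,t,s). \tag{2.7}$$

*Proof.* (i) Order the indices $i\le\nu$ located in $[0,s]$ by decreasing location, and let $V_j$ be the partial sums of their signs. By (2.4), $\exp(\eta V_j+\eta^2j/2)$ is a supermartingale. If $K\ge1$ and $\hat m_\nu(t)>y$, then (2.3) gives $V_j\ge0$ for some $j\ge K$. The maximal inequality proves the first bound, which is trivial for $K=0$.

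For (2.6), write $Q$ for $Q_\nu(\eta^2/48;0,t,s)$. If $\eta^2K<24$, then $3Q\ge3e^{-1/2}>1$. We may therefore assume that $\eta^2K\ge24$ and $Q<1$.

By (2.3), an error at time $n\ge\nu$ produces a window $W=\{i\le n:r\le t_i\le s\}$, with $r\le t$, whose signs have a nonnegative sum. Since $|W|\ge K$, we have $k/2\le|W|<k$ for some $k=2^lK$ with $l\ge1$. By (U),

$$\sum_{i\in W}(\xi_i-\mu_i)\ge\eta k/2. \tag{2.8}$$

Fix $k$. List the indices counted by $R_\nu(k)$, with $a=0$, as $n_1<n_2<\cdots$, and put $n_0=\nu$. The times $n_0,n_k,n_{2k},\dots$ divide $\{\nu,\nu+1,\dots\}$ into $1+\lfloor R_\nu(k)/k\rfloor$ periods, the last of them unbounded. For the period starting at $\sigma$, let $H$ be the union of three sets:

- the indices $i\le\sigma$ with $t_i<t$ and $N_\sigma[t_i,s]\le k$;
- the listed indices after $\sigma$ that belong to this period;
- the first $k$ indices located in $[t,s]$, or all of them if there are fewer.

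Each set has at most $k$ elements. Suppose that $n$ belongs to the period and $|W|\le k$. A member $i$ of $W$ located to the left of $t$ satisfies $N_n[t_i,s]\le k$, so it belongs to the first or second set. The other members of $W$ belong to the third set. Thus

$$W=\{i\in H:i\le n,\ t_i\ge r\}.$$

By Lemma 2.1, the probability that (2.8) holds for some such window during the period is at most $4e^{-\eta^2k/24}$. Summing over periods and over $k=2^lK$ bounds the left side of (2.6) by

$$4\sum_{l\ge1}\Big(1+\frac{R_\nu(2^lK)}{2^lK}\Big)e^{-2^l\eta^2K/24}\le4Q\sum_{l\ge1}e^{-2^{l-1}}\le3Q.$$

(ii) Order the indices $i\le\nu$ located in $[t,1]$ by increasing location. Let $A$ be the event that all nonempty partial sums of their signs are positive. Because $t\in\{t_1,\dots,t_\nu\}$, this event implies $T_\nu(y)>0$.

The event $A$ is increasing, so we may reduce the means to $-\eta$ on $[t,s]$ and to $\gamma$ on $(s,1]$. If all the means were $\gamma$, then $A$ would have probability at least $\gamma$, the probability that a simple random walk with drift $\gamma$ stays positive forever. Lemma 2.2 gives

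$$P(A)\ge\gamma^2\exp\{-4\eta^2K/(1-\eta^2)\}\ge\gamma^2e^{-5\eta^2K}.$$

Now suppose that $\eta\gamma K\ge\log(1/\gamma)$. Then $\gamma^2\ge e^{-2\eta^2K}$, so the left side of (2.7) is at least $e^{-150\eta^2k}$ for every $k\ge K$. Lemma 2.4 also applies to every such $k$. Combine these two bounds, using $1+x\le3\max(1,\lfloor x\rfloor)$, and take the supremum over $k$. ∎

Conditions (U) and (L) hold together, with $a=0$ and $\gamma=\eta\le\frac1{12}$, when $\mu_i=-\eta$ on $[0,s]$ and $\mu_i\ge\eta$ on $(s,1]$. Thus, at an observation point with $K\ge\eta^{-2}\log(1/\eta)$, only the numerical constants in (2.6) can be improved, whatever the design.

**Theorem 2.6.** *Assume* (A), *and let the design be dense in $[0,1]$. In each row below, the design condition implies the conclusion. If* (B) *also holds, they are equivalent.*

| | Design condition, for every nondegenerate closed $I\subset(0,1)$ | Conclusion, for every observation point $t\in(0,1)$ and every $\varepsilon>0$ |
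|---|---|---|
| (a) | $\liminf N_n(I)/n>0$ | $P[\lvert\hat m_n(t)-m(t)\rvert>\varepsilon]\le c\rho^n$ for some $c$ and $\rho<1$ |
| (b) | $N_n(I)/\log n\to\infty$ | $\sum_nP[\lvert\hat m_n(t)-m(t)\rvert>\varepsilon]<\infty$ |
| (c) | $\sum_n\theta^{d_n(I)}<\infty$ for all $\theta\in(0,1)$ | $\hat m_n(t)\to m(t)$ almost surely |

*If* (B) *holds and the design condition in* (c) *fails, there are an observation point $t\in(0,1)$ and an $\varepsilon>0$ such that, with probability one, $|\hat m_n(t)-m(t)|>\varepsilon$ infinitely often.*

*Proof. Sufficiency.* By reflection, it is enough to treat overestimation. Choose $s\in(t,1)$ with $m(s)\le m(t)+\varepsilon/2$, and put $y=m(t)+\varepsilon$. Then (U) holds with $\eta=1-2\sup_iP[Z_i>\varepsilon/2]$. The first bound in Theorem 2.5(i) proves (a) and (b).

For (c), take $\theta=e^{-\eta^2/96}$ and $C=\sum_n\theta^{d_n([t,s])}$. Then $R_\nu(k)\le C\theta^{-k}$, so (2.6) gives

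$$P[\hat m_n(t)>m(t)+\varepsilon\text{ for some }n\ge\nu]\le3(1+C)\,\theta^{N_\nu[t,s]}.$$

The right side tends to zero because the design is dense.

*Necessity.* Assume (B). We begin by showing that (L) holds locally with $\eta$ as small as we please. Let $0\le x<v<1$ and $0<\eta\le\frac1{12}$. Choose $\delta>0$ with $\sup_iP[|Z_i|\le\delta]\le\eta/2$. Then choose

$$a\le x<t<s\le v,\qquad m(s)-m(a)\le\delta,$$

where $t$ is an observation point, and $a<x$ unless $x=0$. Put $y=\frac12\{m(t)+m(s)\}$, so that $m(t)<y<m(s)$.

If $t_i\ge a$, then $P[Y_i>y]\ge P[Z_i>\delta]\ge\frac12(1-\eta)$. If $t_i>s$, then (A) bounds $P[Y_i>y]$ below by a constant larger than $\frac12$. Hence (L) holds for some $\gamma>0$.

Given $I=[u,v]$, apply this construction with $x=u$. Theorem 2.5(ii) gives, for all large $n$,

$$P[\hat m_n(t)>y]\ge\gamma^2e^{-5\eta^2N_n(I)}.$$

This proves necessity in (a). In (b) it shows that $\sum_ne^{-5\eta^2N_n(I)}<\infty$ for arbitrarily small $\eta$. The terms are nonincreasing, so $ne^{-5\eta^2N_n(I)}\to0$. It follows that $N_n(I)/\log n\to\infty$.

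For (c), suppose that $\sum_n\theta^{d_n(I)}=\infty$, where $I=[u,v]$. The indices with $t_n\in I$ have distinct depths and contribute a finite sum. After reflection if necessary, the sum over $t_n<u$ diverges. By compactness, there is an $x\in[0,u]$ such that this sum still diverges when $t_n$ is restricted to any neighborhood of $x$.

Apply the local construction to $x$ and $v$, with $\eta$ so small that $e^{150\eta^2}\le\theta^{-1/2}$. The set $[a,t)$ is a neighborhood of $x$ in $[0,1]$. For $t_n<\min(t,u)$ we have $d_n([t,s])\le d_n(I)$. Therefore

$$\sum_kR_1(k)\theta^k\ \ge\sum_{n>1,\ a\le t_n<t}\theta^{d_n([t,s])}=\infty.$$

Consequently $R_1(k)\ge k(1+\theta^{-k/2})$ for infinitely many $k$. For all sufficiently large such $k$, Lemma 2.4 gives $P[\sup_nT_n(y)\ge\eta k]\ge\frac18$. Thus $P[\sup_nT_n(y)=\infty]\ge\frac18$. This is a tail event, so its probability is one. By (2.2), $\hat m_n(t)>y>m(t)$ infinitely often, almost surely. ∎

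Since $\hat m_n$ is monotone, $m$ is continuous and the observation points are dense, conclusion (c) is equivalent to almost sure uniform convergence on compact subsets of $(0,1)$. The argument is that of Corollaries 2.4 and 2.5 of Cryer et al. (1972).

## 3. Almost sure rates

The constants in Theorem 2.5 do not depend on $\eta$, so the theorem also applies to shrinking errors. Fix $t\in(0,1)$. Throughout this section the $Z_i$ are fixed independent errors with median zero. We assume that, on a common neighborhood of zero, they have densities lying between constants $0<f_1\le f_2<\infty$.

Let $\omega$ be continuous and strictly increasing on $[0,1]$, with $\omega(0)=0$. Let $\mathcal M$ be the class of nondecreasing $m$ such that $m(x)-m(t)\le\omega(x-t)$ for $x\ge t$. One member of this class is

$$m^*(x)=\omega(\max(x-t,0)).$$

Given a nonincreasing positive sequence $\varepsilon_n\to0$, put $\nu_j=\min\{n:\varepsilon_n\le2^{-j}\}$. For $C>0$ and all large $j$, define

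$$q_j(C)=Q_{\nu_j}\big(C^24^{-j};\,0,\,t,\,t+\omega^{-1}(C2^{-j})\big).$$

**Theorem 3.1.** (i) *For any design, if $\sum_jq_j(C)<\infty$ for some $C$, then for every $m\in\mathcal M$,*

$$\limsup_n\frac{\hat m_n(t)-m(t)}{\varepsilon_n}\le2\Big(1+\frac4{f_1}\Big)C\quad\text{almost surely.}$$

(ii) *Suppose that the observation points are distinct and that $N_n[0,t)\ge\varepsilon_n^{-2}\log(1/\varepsilon_n)$ for all large $n$. If $\sum_jq_j(C)=\infty$ for every $C$, then for $m=m^*$ the upper limit is $+\infty$ almost surely.*

*Proof.* (i) Put $h=C2^{-j}$, $s=t+\omega^{-1}(h)$ and $y=m(t)+(1+4/f_1)h$. For large $j$, (U) holds with $\eta=8h$. Since $\eta^2/48\ge h^2$, (2.6) bounds the probability that $\hat m_n(t)>y$ for some $n\ge\nu_j$ by $3q_j(C)$. Apply the Borel–Cantelli lemma, noting that $\varepsilon_n>2^{-j-1}$ for $\nu_j\le n<\nu_{j+1}$.

(ii) Fix $\Lambda>0$, and put

$$y_j=\Lambda2^{-j},\qquad s_j=t+\omega^{-1}(2y_j),\qquad\eta_j=2f_2y_j,\qquad\gamma_j=2f_1y_j.$$

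For $m=m^*$ and large $j$, these parameters satisfy (L) with $a=0$. Let

$$E_j=[\sup_{n\ge\nu_j}T_n(y_j)\ge1/\gamma_j].$$

We shall prove that

$$P[E_j\text{ infinitely often}]\ge\tfrac18. \tag{3.1}$$

Since $1/\gamma_j\to\infty$, the tail event $[\limsup_j\sup_{n\ge\nu_j}T_n(y_j)=\infty]$ then has probability one. By (2.2), $\hat m_n(t)>\Lambda\varepsilon_n$ infinitely often, almost surely. As $\Lambda$ is arbitrary and $m^*(t)=0$, this proves (ii).

Write $K_j$ and $R^{(j)}(k)$ for $K$ and $R_\nu(k)$ with $\nu=\nu_j$, $s=s_j$ and $a=0$. Put

$$\kappa_j=\max\{K_j,\lceil2/(\eta_j\gamma_j)\rceil\},\qquad z_j=\eta_j^2\kappa_j\ge2.$$

Taking $C$ large and using the monotonicity of $Q$, we obtain

$$\sum_jQ_{\nu_j}(300\eta_j^2;0,t,s_j)=\infty. \tag{3.2}$$

Suppose first that, for infinitely many $j$, some $k\ge\kappa_j$ satisfies $\lfloor R^{(j)}(k)/k\rfloor\ge e^{150\eta_j^2k}$. Lemma 2.4 gives $P(E_j)\ge\frac18$ for these $j$, and (3.1) follows.

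Otherwise, $1+R^{(j)}(k)/k\le3e^{150\eta_j^2k}$ for all large $j$ and all $k\ge\kappa_j$. If $\kappa_j=K_j$, the $j$th term of (3.2) is at most $3e^{-150z_j}$. If $\kappa_j>K_j$, then $z_j\le2f_2/f_1+1$, and that term is again at most a fixed multiple of $e^{-150z_j}$. Hence

$$\sum_je^{-150z_j}=\infty. \tag{3.3}$$

We thin this series to obtain disjoint blocks. The terms with $z_j>\log j$ have a finite sum and may be discarded. For the remaining large $j$,

$$\kappa_j\le\eta_j^{-2}\log j\le4^jj\log2\le N_{\nu_j}[0,t). \tag{3.4}$$

Place $j$ in class $l$ if $2^l\le\kappa_j<2^{l+1}$. Each class is finite. If $j$ is the largest member of a class and $j-i$ is another member, then $z_{j-i}\ge4^iz_j/2\ge z_j+i$. The largest member therefore contributes at least half of its class's sum in (3.3). Keep only these largest members. Then keep only one residue class of $l$ modulo 3, chosen so that the series still diverges.

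For each retained $j$, let $D_j$ consist of the $\kappa_j$ indices $i\le\nu_j$ located nearest to $t$ on its left. They exist by (3.4). Let $r_j$ be their smallest location. Because the points are distinct, $D_j$ contains all indices $i\le\nu_j$ located in $[r_j,t)$.

Obtain $B_j$ from $D_j$ by deleting the sets $D_{j'}$ belonging to lower retained classes. If $j$ is in class $l$, this deletes at most $2^{l-2}+2^{l-5}+\cdots<\kappa_j/2$ indices. The sets $B_j$ are therefore disjoint, and $|B_j|\ge\kappa_j/2\ge1/(\eta_j\gamma_j)$. At time $\nu_j$, the number of other indices located in $[r_j,s_j]$ is at most $\kappa_j/2+K_j\le3|B_j|$.

Thus $B_j$ is the block of a trial of weight at least $e^{-150z_j}$, whose success implies $E_j$. For every $J$, the retained trials with $j\ge J$ have infinite total weight. Lemma 2.3 gives $P(\bigcup_{j\ge J}E_j)\ge\frac18$, which proves (3.1). ∎

## 4. Comparisons among designs

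Let $v_1,v_2,\dots$ be the van der Corput sequence. Its points are distinct, and there is a constant $D$ such that, for all intervals $J\subset[0,1]$ and all $n$,

$$\big|\#\{l\le n:v_l\in J\}-n|J|\big|\le D\log(n+1); \tag{4.1}$$

see Kuipers and Niederreiter (1974, Chapter 2).

**Order of arrival.** Assume (A) and (B). We arrange the points $v_l$ and $w_i^\pm=\frac12\pm\frac1{i+2}$ in two ways.

First, use $v_1,w_1^+,v_2,w_2^+,\dots$ at the times $2,4,8,\dots$, and use $w_1^-,w_2^-,\dots$ at all other times. Every nondegenerate interval then satisfies $\liminf N_n(I)/\log n>0$. Relative to $I=[\frac12,\frac34]$, however, a point $w_i^-$ arriving at time $n$ has depth at most $1+\log_2n$. The series (1.3) diverges for $\theta=\frac12$, and strong consistency fails. Thus the sufficient condition $N_n(I)/\log n\to\infty$ cannot be replaced by $\liminf N_n(I)/\log n>0$.

Second, use the $v_l$ in order at any sparse infinite sequence of times, and use $w_1^-,w_1^+,w_2^-,w_2^+,\dots$ at the other times. Fix a nondegenerate closed $I\subset(0,1)$. By (4.1), the depth of $v_l$ is at least $l|I|/2$ for large $l$. The smallest interval containing $I$ and $w_i^\pm$ contains all but a bounded number of the earlier $w$'s on at least one side of $\frac12$. The depth of $w_i^\pm$ is therefore at least $i-O(1)$. Hence (1.3) holds and the estimator is strongly consistent. Yet the counts in closed intervals avoiding $\frac12$ can grow as slowly as we wish.

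**Rates.** Adopt the error assumptions of Section 3, and take $\omega(x)=x$. Call $\varepsilon_n$ the *exact rate* if the upper limit in Theorem 3.1 is almost surely less than $+\infty$ for every $m\in\mathcal M$, but is $+\infty$ for $m^*$ when $\varepsilon_n$ is replaced by any nonincreasing sequence of smaller order. In the examples below we may assume that the smaller sequence is at least $n^{-2/5}$, so that the counting condition in Theorem 3.1(ii) holds.

Put $h=C2^{-j}$, and abbreviate $Q_\nu(h^2;0,t,t+h)$ to $Q_\nu$. We consider large $j$ and values of $\nu$ with $\nu/8^j\to\infty$. Then $D\log(n+1)\le nh/8$ for all $n\ge\nu$.

*For the design $t_n=v_n$, the exact rate is $(n^{-1}\log\log n)^{1/3}$.*

By (4.1), $\nu h/2\le K\le2\nu h$. An index counted by $R_\nu(k)$ satisfies $n\le2k/h$ and $t-t_n\le k/n$. Each range $2^p\nu<n\le2^{p+1}\nu$ therefore contains at most $3k$ such indices. For $k\ge K$, at most $3+\log_2(k/K)\le4k/K$ ranges contribute. Hence $1+R_\nu(k)/k\le13k/K$. Since $h^2K\ge1$,

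$$e^{-2\nu h^3}\le Q_\nu\le13e^{-\nu h^3/2}.$$

For the stated rate, $\nu_j\sim8^j\log j$, and $\sum_jq_j(2)$ converges. For a sequence of smaller order, $\nu_j=o(8^j\log j)$. The monotonicity of $Q_\nu$ then gives $q_j(C)\ge1/j$ eventually, for every $C$. This rate agrees in order with the law of the iterated logarithm that Dümbgen, Wellner and Wolff (2016) proved for the Grenander estimator.

Now add observations. Put $t_{2l}=v_l$ and $t_{2l-1}=w_l$, where the $w_l\in[0,t)$ are strictly increasing, differ from all the $v$'s, and satisfy $t-w_l\le1/l$.

*For this enlarged design, the exact rate is $(n^{-1}\log n)^{1/3}$.*

Here $nh/4\le N_n[t,t+h]\le nh$ for $n\ge\nu$, so $R_\nu(k)\le4k/h$. On the other hand, (4.1) shows that every odd $n\in(\nu,2\nu]$ has depth at most $k=\lceil2\nu h\rceil$. For this $k$ we have $R_\nu(k)/k\ge1/(5h)$. Thus

$$\min\{1,(5h)^{-1}e^{-3\nu h^3}\}\le Q_\nu\le(1+4/h)e^{-\nu h^3/4}.$$

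For the stated rate, $\nu_j\sim8^jj\log8$, and $\sum_jq_j(2)$ converges. For a sequence of smaller order, $\nu_j=o(8^jj)$, and $q_j(C)=1$ eventually, for every $C$.

Both designs satisfy (1.2), and the second contains every point of the first. Their rates differ because the added points repeatedly replace the observations immediately to the left of $t$. This effect is measured by the depths in (1.3) and (2.5), and lower bounds on interval counts such as (1.2) do not detect it.
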